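# Discrete Diffusion Is Gaussian Diffusion on Random Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete, Gaussian and simplicial diffusion are members or limits of one Wright-Fisher family. The Gaussian member appears only at infinite population size, and the obvious way back from it, taking an argmax, gives a process that is not Markov. We ask what Gaussian diffusion becomes when its time dilation is random, with one clock for each embedding coordinate. Under an explicit stopping rule, the argmax of one-hot Gaussian diffusion is exactly uniform discrete diffusion. The path laws agree, the clocks can be chosen to discard no information, and every network has the same ELBO on both sides. The construction extends to any parent-independent mutation and any finite population without reproduction, where the known Gaussian limit becomes a law of large numbers for the clocks. We also prove a converse. Among reversible mutation matrices with positive rates, only the parent-independent ones arise, whatever the embedding. Simplicial diffusion arises on two letters and on no larger alphabet.

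## 1 Introduction

A diffusion model of DNA, proteins or text can corrupt its tokens by mutation or by adding Gaussian noise to their embeddings. Two main connections between these choices are known:

1. **A limit.** Chandra et al. (2025) replace each token by $\zeta$ mutating copies. This is discrete diffusion at $\zeta=1$ and converges to Gaussian diffusion as $\zeta\to\infty$. If the copies also reproduce, the limit is simplicial diffusion.
2. **A projection.** Sahoo et al. (2025) show that the argmax of one-hot Gaussian diffusion has the marginals of uniform discrete diffusion. Its paths are different: they can switch infinitely often in a bounded interval (Chandra et al., App. B).

Both connections use a deterministic time dilation. Yet the sufficient-statistic parameterization of Chandra et al. shows that a denoiser does not need the time. It needs only the evidence collected about each token. We may therefore let the time depend on the evidence, and ask:

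> *Which Wright-Fisher models are exactly Gaussian diffusion under a random time dilation?*

We prove the following.

- **Discrete diffusion is a stopped Gaussian diffusion.** Stop each one-hot coordinate when its log-likelihood has risen a prescribed height above its running minimum. As the height varies, the argmax follows uniform discrete diffusion (Thm. 4.1).
- **The ELBOs are equal.** The discrete loss of any network equals its Gaussian squared-error loss on suitable random clocks (Thm. 4.2).
- **Population size controls the randomness of the clocks.** Every finite population with parent-independent mutation and no reproduction is exactly a clocked Gaussian diffusion. Its clocks become deterministic at rate $\zeta^{-1/2}$ (Thm. 5.1).
- **Structured mutation and simplicial diffusion cannot be obtained this way.** For reversible mutation with positive rates, parent independence is necessary for every embedding (Thm. 6.1). Simplicial diffusion on three or more letters is excluded too (Thm. 6.3).

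## 2 Related work

**Connections between discrete and continuous diffusion.** Winkler et al. (2024) and Chandra et al. (2025) obtain Gaussian diffusion as a scaling limit. Deschenaux et al. (2026) note that the argmax duality matches marginals and does not imply a Markov trajectory. Haxholli (2026) extends the projection to the probability paths of flow models, and Chen et al. (2026) give a version for masking. Aharoni and Pfister (2026) show that the integrated loss is the same across noise processes when the predictions come from one joint distribution. Our ELBO identity uses a coupling instead and holds for arbitrary networks. To our knowledge, the path identity and the converses below are new.

**Random time changes.** Stone (1963) represented birth-death chains as time-changed Brownian motion. A footnote of Chandra et al. contrasts this with the argmax, and prompted our question. With two letters the posterior is a scalar martingale, so some Brownian embedding is to be expected from Monroe (1972); see also Morris and Strack (2019). The difficulty begins at three letters.

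**Sequential search.** The ingredients of our clocks are classical. The stopping rule is the CUSUM rule of Page (1954). Always observing the most likely letter is the follow-the-leader policy of Posner and Rumsey (1966) and Zigangirov (1966). Its optimality as a search policy is studied by Ernst et al. (2020) and in *Yes, Follow the Leader!* (arXiv:2612.45534), and is not used here. We interleave clocks as in Mandelbaum (1987) and Bayraktar et al. (2022). What we add is that the decisions of this search, taken over all confidence levels, form a mutation process.

## 3 Background and Motivation

### 3.1 Diffusion models for discrete data

Consider one token $x_0\in\{1,\dots,B\}$; the positions of a sequence are corrupted independently. We write $e_b$ for indicator vectors and $\circ$ for entrywise products. The time dilation $t\mapsto\tau_t$ is an increasing $C^1$ bijection from $(0,1)$ to $(0,\infty)$. The **evidence** in a noisy state $z_t$ is the probability vector $\phi(z_t,t)_x\propto p(z_t\mid x_0=x)$.

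**Discrete diffusion.** The token mutates under an irreducible rate matrix $\mathcal L$ with stationary law $\pi$. Let $v_j$ be column $j$ of $K_\tau=e^{\tau\mathcal L}$, so that state $j$ has evidence proportional to $v_j$. We call $\mathcal L$ **parent-independent** if it is a multiple of $\mathbf 1\pi^T-I$, and normalize that multiple to one. The **$\zeta$-population** consists of $\zeta$ copies of $x_0$ that mutate independently.

**Gaussian diffusion.** Let $f_1,\dots,f_r\in\mathbb R^B$ be the coordinates of an embedding, so $f_k(x)=\mathrm{emb}(x)_k$. Index the Gaussian state $x_t$ by its signal-to-noise ratio $s_t=1/(e^{2\tau_t}-1)$, and set $X(s_t)=s_te^{\tau_t}x_t$. Then

$$X_k(s)=s f_k(x_0)+W_k(s)$$

for independent Brownian motions $W_k$. Generation runs towards larger $s$. The negative ELBO of a prediction $\tilde x$ is $\frac12\sum_k\mathbb E\int(f_k(x_0)-\tilde x^Tf_k)^2\,ds$.

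**Simplicial diffusion.** The state starts at $e_{x_0}$ and follows the Wright-Fisher diffusion with drift $\frac\psi2(\pi-z)$ and covariance $\mathrm{diag}(z)-zz^T$, where $\psi>0$.

### 3.2 Random time dilations

We now give coordinate $k$ its own clock $T_k$. Let $x_0$ be uniform under $P$, and write $P_x=P(\cdot\mid x_0=x)$. The uniform prior is only a convenience: the definitions constrain the laws $P_x$, so they apply to any data distribution.

**Definition 3.1.** A *clocked Gaussian diffusion* consists of a filtration $(\mathcal G_u)_{u\ge0}$ and continuous adapted processes $Y_k,T_k$ starting at zero, with $T_k$ nondecreasing, such that:

- **(C1)** Under $P_x$, the processes $Y_k-f_k(x)T_k$ are local martingales with covariations $\mathbb 1_{k=l}T_k$.
- **(C2)** The posterior $\phi_x(u)=P(x_0=x\mid\mathcal G_u)$ is proportional to $\exp\sum_k\big(f_k(x)Y_k(u)-\tfrac12f_k(x)^2T_k(u)\big)$.

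By Knight's theorem, (C1) lets us write $Y_k=X_k(T_k)$ for a Gaussian diffusion $X$. Condition (C2) says that the clocks know nothing about $x_0$ beyond what has been observed.

**Definition 3.2.** A forward process is *realized* by an embedding if some clocked Gaussian diffusion with that embedding has finite stopping times $U_t$, nonincreasing in $t$, and $\mathcal G_{U_t}$-measurable states $z_t$, such that:

- given $x_0$, the process $(z_t)$ has the law of the forward process;
- $\phi(U_t)=\phi(z_t,t)$ almost surely for each $t$.

The second requirement makes the realization lossless. Without it we could run the clocks until $x_0$ is nearly certain and discard the surplus. With it, a network in the sufficient-statistic parameterization receives the same input from both models.

## 4 Realizing discrete diffusion

### 4.1 Realization result

Take the one-hot embedding, $X_b(s)=s\mathbb 1_{x_0=b}+W_b(s)$.

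> **Algorithm 1: Discrete diffusion from a Gaussian path**
>
> 1. **Form log-likelihoods:** $\ell_b(s)=X_b(s)-s/2$.
> 2. **Set heights:** $h_b(t)=\log\big(1+\frac{1}{\pi_b(e^{\tau_t}-1)}\big)$.
> 3. **Stop each coordinate:** $S_b(t)=\inf\{s:\ell_b(s)-\min_{[0,s]}\ell_b=h_b(t)\}$.
> 4. **Return** $z_t=\mathrm{argmax}_b\,[\ell_b(S_b(t))-h_b(t)]$.

For uniform $\pi$ the heights coincide, and line 4 is a plain argmax.

**Theorem 4.1.** (Proof in App. A.1) *Given $x_0$, the process $(z_t)_{t\in(0,1)}$ of Alg. 1 is discrete diffusion with $\mathcal L=\mathbf 1\pi^T-I$ and time dilation $\tau_t$. It is realized by the one-hot embedding, with clocks that are functions of $X$ alone, and $z_t=\mathrm{argmax}_b\,\phi_b(U_t)$.*

*Proof idea:* Advance only the coordinate with the largest $\ell_b$. The others then wait at a common minimum, so the evidence lies on one of $B$ segments joining the centre of the simplex to its vertices. When the leader $b$ is ahead by $h_b(t)$, the evidence is that of the discrete state $b$. Evidence is a martingale and its $B$ possible values are linearly independent. This determines every transition probability. $\square$

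### 4.2 Application: comparing losses

Let $q=q^d(z_t,t)$ be the probability vector that a network outputs at position $d$, given the whole noisy sequence. In the hollow parameterization, its prediction is proportional to $q\circ\phi$. Any prediction has this form, since we allow $q$ to depend on $z_t^d$. With $x=x_0^d$ and $j=z_t^d$, the discrete loss is

$$L_t=\dot\tau_t\sum_{i\ne j}\mathcal L_{ij}\,\mathbb D\Big(\frac{v_i(x)}{v_j(x)}\,\Big\|\,\frac{q^Tv_i}{q^Tv_j}\Big),\qquad \mathbb D(a\|c)=a\log\frac ac-a+c.$$

On the Gaussian side, we hold the network input at the last discrete state reached and keep updating the local evidence. Thus, with the clocks of Thm. 4.1 at position $d$, we put

$$t(u)=\min\{t:U_t\le u\},\qquad \tilde x(u)\propto q^d(z_{t(u)},t(u))\circ\phi(u).$$

**Theorem 4.2.** (Proof in App. A.2) *For every measurable network, every fixed sequence $x_0$ and every position,*

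$$\int_0^1\mathbb E L_t\,dt=\frac12\sum_b\mathbb E\int_0^\infty\big(\mathbb 1_{x=b}-\tilde x_b(u)\big)^2\,dT_b(u).$$

Sahoo et al. (2025) proposed an inequality between discrete and Gaussian ELBOs, and Chandra et al. found an error in its proof. On these clocks the two ELBOs are equal.

## 5 Realizing populations

### 5.1 Realization result

Chandra et al. take their Gaussian limit along the time dilation $\tau_t^\zeta=\frac12\log(\zeta e^{2\tau_t}-\zeta+1)$.

**Theorem 5.1.** (Proof in App. A.3) *For every finite $\zeta$, the $\zeta$-population with parent-independent mutation is realized by the one-hot embedding. With time dilation $\tau^\zeta_t$, for fixed $t,x,b$,*

$$\mathbb E_x\big(T_b(U_t)-s_t/\pi_b\big)^2=O(1/\zeta).$$

*The population can be coupled with Gaussian diffusion with embedding $e_x/\sqrt{\pi_x}$ so that, at each $t$, their evidence vectors differ by $O_P(\zeta^{-1/4})$.*

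### 5.2 Application: understanding the Gaussian limit

For parent-independent mutation, the limiting embedding of Chandra et al. is $e_x/\sqrt{\pi_x}$ up to a rigid motion. They derive it from the first eigenspace of $\mathcal L$. Here it records the speeds of the clocks: letter $b$ is observed at rate $1/\pi_b$. Increasing $\zeta$ averages out the randomness of clocks that already exist at $\zeta=1$.

## 6 Models that cannot be realized

### 6.1 Structured mutation

The Gaussian limit also applies to structured mutation matrices, such as those used for amino acids. One might hope to realize these at finite $\zeta$ with a well-chosen embedding.

**Theorem 6.1.** (Proof in App. A.5) *Fix a finite $\zeta\ge1$ and an irreducible $\mathcal L$.*

1. *The $\zeta$-population is realized by the one-hot embedding if and only if $\mathcal L$ is parent-independent.*
2. *Suppose $\mathcal L$ is reversible with positive off-diagonal rates. The $\zeta$-population is realized by some embedding, of any finite dimension, if and only if $\mathcal L$ is parent-independent.*

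*Proof idea:* Between mutations, the evidence moves deterministically. A continuous martingale can imitate this only by returning to a vertex of a simplex with probability close to one. That forces it to use embedding directions that point into the simplex. We turn this into a sign condition on $K_\tau^{-1}\mathrm{diag}(f_k)K_\tau$ and study its behaviour at small and large $\tau$. $\square$

Positivity is needed in part 2. A token made of two sub-tokens with independent, parent-independent mutations is realized by concatenating their one-hot embeddings and interleaving as in App. A.3.

The same sign condition shows that Alg. 1 uses as few coordinates as possible.

**Theorem 6.2.** (Proof in App. A.6) *Let $B\ge3$. Every realization of a parent-independent $\zeta$-population has $r\ge B$ coordinates, and their clocks are not all equal.*

### 6.2 Simplicial diffusion

Simplicial diffusion has continuous paths, so it may seem the easier model to realize. On three or more letters the opposite holds.

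**Theorem 6.3.** (Proof in App. A.7) *Simplicial diffusion is realized by some finite-dimensional embedding if and only if $B=2$.*

*Proof idea:* Clocks produce only covariances in the cone generated by the $f_kf_k^T$. Along an edge of the simplex, the covariance of the Wright-Fisher log-evidence has rank one and its direction turns continuously. Finitely many coordinates cannot supply all these directions. $\square$

## 7 Conclusion

With parent-independent mutation and no reproduction, all population sizes from discrete to Gaussian diffusion are one process on different clocks. Other reversible mutation matrices with positive rates fall outside this description, as does simplicial diffusion on three or more letters.

We have not classified finite populations with reproduction, or general embeddings for sparse or non-reversible $\mathcal L$. Our converses concern exact, lossless realizations on the whole time interval, so they do not exclude good approximations. Whether a network trained on deterministic clocks stays accurate on random ones is an empirical question that we have not tested.

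## A Theoretical results

Filtrations are augmented to satisfy the usual conditions under $P$. By Girsanov's theorem, $N_k=Y_k-\int\phi^Tf_k\,dT_k$ are $P$-local martingales with covariations $\mathbb 1_{k=l}T_k$. Itô's formula then gives

$$d\phi=\sum_k\phi\circ(f_k-\phi^Tf_k)\,dN_k.\tag{1}$$

Constant coordinates $f_k$ do not affect $\phi$, so we discard them. We call a nondecreasing function *flat at level $c$* if it equals $c$ on an interval of positive length.

### A.1 Proof of the discrete realization

**Part 1. The clocks.** Observing $X_b$ alone is a clocked Gaussian diffusion in which only clock $b$ runs. Put $A_b(s)=-\min_{[0,s]}\ell_b$. By the strong Markov property, $A_b$ is almost surely not flat at any given level. Lem. A.2 therefore gives a clocked Gaussian diffusion with $\sum_bT_b(u)=u$ in which all the $A_b(T_b(u))$ have a common value $C(u)$.

Define

$$H_b(u)=\ell_b(T_b(u))+C(u)\ge0,\qquad R(u)=\sum_b\pi_b(e^{H_b(u)}-1).$$

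Then $\phi_b\propto e^{H_b}$. If $H_b(u)>0$, then $A_b$ is flat at level $C(u)$. Hence at most one $H_b$ is positive at a time.

Write $\alpha=e^{-\tau_t}$ and $\omega_t=\alpha/(1-\alpha)$, and let $U_t$ be the first time that $R=\omega_t$. Before $U_t$ we have $H_b<h_b(t)$, so $T_b(U_t)\le S_b(t)$. On any interval of length $h_b^2$, the increment of $\ell_b$ exceeds $h_b$ with probability at least $P(\mathcal N(0,1)>1+h_b/2)$. Thus $S_b/h_b^2$ has a geometric tail. It follows that $U_t$ has all moments, and

$$\mathbb E_xT_b(U_t)^2=O(h_b^4)\quad\text{as }h_b\to0.\tag{2}$$

**Part 2. The winner.** At $U_t$ exactly one letter $b$ has $H_b>0$. For it, $H_b=h_b(t)$ and $T_b(U_t)=S_b(t)$. Any other letter $c$ has $S_c(t)>T_c(U_t)$, and $A_c$ is not flat at level $C(U_t)$. Therefore $A_c(S_c)>C(U_t)=A_b(S_b)$. Since $\ell_c(S_c)-h_c=-A_c(S_c)$ for every letter, Alg. 1 returns $b$. Moreover,

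$$\phi(U_t)\propto\mathbf 1+\frac{\omega_t}{\pi_b}e_b\propto(1-\alpha)\pi_b\mathbf 1+\alpha e_b=v_b.$$

As $t'\downarrow t$ we have $U_{t'}\uparrow U_t$, so $z_t$ is right-continuous.

**Part 3. The law.** Write $v_j^t$ for $v_j$ at $\tau_t$, and set $m_j^t=\mathbf 1^Tv_j^t$. For $t'<t$, optional stopping gives $\mathbb E[\phi(U_{t'})\mid\mathcal G_{U_t}]=\phi(U_t)$. The semigroup property gives $v_j^t=\sum_iv_i^{t'}K_{\tau_t-\tau_{t'}}(i,j)$. The vectors $v_i^{t'}$ are linearly independent, so comparing coefficients yields

$$P(z_{t'}=i\mid\mathcal G_{U_t})=\frac{m_i^{t'}}{m_{z_t}^t}K_{\tau_t-\tau_{t'}}(i,z_t).$$

In the same way, $\phi(0)=\mathbf 1/B=\sum_jv_j^t/B$ gives $P(z_t=j)=m_j^t/B$. We also have $P(x_0=x\mid\mathcal G_{U_t})=v^t_{z_t}(x)/m^t_{z_t}$.

Multiply these conditional probabilities along $t_1<\dots<t_n$. The normalizers cancel, leaving

$$P(x_0=x,z_{t_1}=j_1,\dots,z_{t_n}=j_n)=\frac1BK_{\tau_{t_1}}(x,j_1)\prod_{k<n}K_{\tau_{t_{k+1}}-\tau_{t_k}}(j_k,j_{k+1}).$$

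This is the law of discrete diffusion. $\square$

### A.2 Proof of the ELBO identity

Given $x_0$, the other positions are independent of position $d$. Conditioning on them makes $q$ a deterministic measurable function of $(z_t^d,t)$, so we drop $d$. By monotone convergence, it suffices to prove the identity for $t$ in an interval $(t_-,t_+]$ with $0<t_-<t_+<1$. This corresponds to $U_{t_+}\le u<U_{t_-}$.

**Part 1. Constant $q$.** Let $\Phi=\log(\phi_x/q^T\phi)$. Under $P_x$, Itô's formula shows that the drift of $\Phi$ per unit of $T_b$ is

$$(\mathbb 1_{x=b}-\tilde x_b)(\mathbb 1_{x=b}-\tfrac12)-\tfrac12\tilde x_b(1-\tilde x_b)=\tfrac12(\mathbb 1_{x=b}-\tilde x_b)^2.$$

The martingale part has bounded integrands, and $\mathbb E_xU_{t_-}<\infty$.

We can also compute the drift along the discrete chain. On $\{z_t=j\}$ we have $\Phi(U_t)=\log(v_j(x)/q^Tv_j)$. Put $a_i=v_i(x)/v_j(x)$ and $c_i=q^Tv_i/q^Tv_j$. As $\tau$ decreases, the chain jumps from $j$ to $i$ at rate $\mathcal L_{ij}a_i$. Using $\partial_\tau v_j=\sum_i\mathcal L_{ij}v_i$ and $a_j=c_j=1$, the drift is

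$$\sum_{i\ne j}\mathcal L_{ij}a_i\log\frac{a_i}{c_i}-\sum_i\mathcal L_{ij}(a_i-c_i)=\sum_{i\ne j}\mathcal L_{ij}\mathbb D(a_i\|c_i).$$

So on the event $\{z_t=j\}$, the two losses over $(t',t]$ have the same expectation, namely that of $\Phi(U_{t'})-\Phi(U_t)$.

**Part 2. General $q$.** Sum this equality over a partition of an interval and let the mesh tend to zero. By right-continuity of $z$ and dominated convergence, the two expected losses accrued while $z_t=j$ and $t$ lies in that interval are equal. Both define finite measures in $t$, so they agree on all Borel sets.

This proves the identity when $q(j,t)$ takes finitely many values. On our time interval, $\phi$ and the $v_j$ are bounded away from zero, so both integrands are uniformly Lipschitz in $q$. Uniform approximation by simple functions finishes the proof. $\square$

### A.3 Proof of the population realization

**Part 1. Construction.** Take $\zeta$ copies of the construction in App. A.1, independent given $x_0$. We apply Lem. A.2 to their records $\max_{[0,u]}R$, which requires that a record is almost surely not flat at a given level.

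When $R$ first reaches a given positive level, only the leader's clock is running. Its $H_b$ then moves as a Brownian motion with drift, so it immediately exceeds its current value. At level zero, suppose $R$ vanished on $[0,\epsilon]$. Every $\ell_b(T_b)=-C$ would be monotone there, although their quadratic variations sum to $\epsilon$.

The lemma therefore applies. When the common record first reaches $\omega_t$, each copy is at its own $U_t$. The winners form a $\zeta$-population, and the evidence is the normalized product of their evidence vectors. This is a realization, and its clocks are sums of $\zeta$ i.i.d. clocks under $P_x$.

**Part 2. Moments.** Consider one copy under $P_x$. For $b\ne x$, Itô's formula shows that $e^{H_b}-1-C$ is a martingale up to $U_t$, because $C$ increases only when $H_b=0$. Hence

$$\mathbb E_xC(U_t)=\frac{\omega_t}{\pi_b}(1-\alpha)\pi_b=\alpha.$$

For every $b$, Wald's identity gives $\mathbb E_x(H_b-C)=(\mathbb 1_{x=b}-\frac12)\mathbb E_xT_b$ at $U_t$. With $\kappa=\omega_t/\pi_b$, we obtain

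$$\mathbb E_xT_b(U_t)=2(1-\alpha)\pi_b\times\begin{cases}\kappa-\log(1+\kappa),&b\ne x,\\(1+\kappa)\log(1+\kappa)-\kappa,&b=x.\end{cases}$$

Both cases equal $\alpha^2/\pi_b+O(\alpha^3)$, and the variance is $O(\alpha^4)$ by (2). Under $\tau_t^\zeta$ we have $\alpha^2=(1+\zeta/s_t)^{-1}$. The sum of $\zeta$ clocks thus has mean $s_t/\pi_b+O(\zeta^{-1/2})$ and variance $O(\zeta^{-1})$.

**Part 3. Coupling.** By Knight's theorem, on an enlarged space the population has $Y_b=X_b(T_b)$ for a one-hot Gaussian diffusion $X$. Its log-evidence is $\ell_b(T_b(U_t))$, up to a constant common to all letters. Reading the same paths at the times $s_t/\pi_b$ gives the log-evidence of Gaussian diffusion with embedding $e_x/\sqrt{\pi_x}$. The times differ by $O_P(\zeta^{-1/2})$, so by Brownian scaling the values differ by $O_P(\zeta^{-1/4})$. $\square$

### A.4 A sign condition for realizations

Put $M^k(\tau)=K_\tau^{-1}\mathrm{diag}(f_k)K_\tau$, so that $f_k\circ v_j=\sum_iM^k_{ij}v_i$.

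**Proposition A.1.** *If the $\zeta$-population is realized, then for every $\tau>0$ and every $j$ there are real numbers $a_k$ such that*

$$\mathcal L_{ij}=\sum_ka_kM^k_{ij}(\tau)\quad\text{and}\quad a_kM^k_{ij}(\tau)\ge0\qquad\text{for all }i\ne j\text{ and all }k.\tag{3}$$

*Proof.* **Part 1. Coordinates at a vertex.** Choose $t'<t$ with $\tau_t=\tau$ and $\tau_{t'}=\tau-\delta$. Condition $P$ on all individuals having letter $j$ at time $t$. From $U_t$ to $U_{t'}$, the evidence is then a continuous martingale with a deterministic start. Shift time so that this interval is $[0,U]$.

Let $w_i=v_j^{\circ(\zeta-1)}\circ v_i$, evaluated at $\tau-\delta$, and let $m_i=\mathbf 1^Tw_i$. The $w_i$ form a basis. Write $\phi=\sum_iy_iw_i/m_i$, and put $y=(y_i)_{i\ne j}$ and $n=\mathbf 1^Ty$. These coordinates are bounded uniformly in small $\delta$.

At time $U$ there are three cases:

- All individuals have letter $j$ at $t'$. Then $y=0$.
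- Exactly one differs, and it has letter $i$. Then $y=e_i$. This has probability $\delta\rho_i+O(\delta^2)$, where $\rho_i=\zeta\mathcal L_{ij}m_i/m_j$ is evaluated at $\delta=0$.
- At least two differ. This has probability $O(\delta^2)$.

Thus $y(0)=\delta\rho+O(\delta^2)$, and $\rho\ne0$ by irreducibility.

By (1), $dy=\sum_kg_k\,dN_k$, where $g_k$ is continuous in $(y,\delta)$. At $(0,0)$ it equals $g_k^0=(M^k_{ij}m_i/m_j)_{i\ne j}$, which is nonzero because $f_k$ is not constant. Let $\Theta$ be the finite set of vectors $g^0_k/\mathbf 1^Tg^0_k$ for which $g_k^0\ge0$ or $g_k^0\le0$. To prove (3), it suffices to show that $\rho/\mathbf 1^T\rho\in\mathrm{conv}\,\Theta$.

**Part 2. Comparing direction and size.** While $n>0$, let $\theta=y/n$. Fix $\epsilon>0$, and take the distance to the empty set to be infinite. For a probability vector $\theta\notin\Theta$, each $g_k^0-\theta\,\mathbf 1^Tg_k^0$ is nonzero. By compactness there are $c>0$ and $\eta\in(0,1)$ such that

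$$\|g_k-\theta\,\mathbf 1^Tg_k\|^2\ge c\,(\mathbf 1^Tg_k)^2\quad\text{for all }k\tag{4}$$

whenever $\delta\le\eta$, $0<n\le\eta$, $\min_i\theta_i\ge-\eta$ and $\mathrm{dist}(\theta,\Theta)\ge\epsilon$.

Let $\sigma$ be the first time that $n=0$ or one of the following holds:

$$\text{(i) }\mathrm{dist}(\theta,\Theta)\le\epsilon,\qquad\text{(ii) }n=\eta,\qquad\text{(iii) }\min_i\theta_i=-\eta,\qquad\text{(iv) }u=U.$$

For small $\delta$, we start with $0<n<\eta$ and $\min_i\theta_i>-\eta$. So $\theta$ is bounded up to $\sigma$, by a constant depending only on $B$.

Define $dQ=(n_\sigma/n_0)\,dP$. Under $Q$, we have $n_\sigma>0$ almost surely, and the stopped process $\theta$ is a bounded martingale. Its total quadratic variation is $\sum_k\int n^{-2}\|g_k-\theta\,\mathbf 1^Tg_k\|^2dT_k$. By (4),

$$V=\langle\log n\rangle_\sigma=\sum_k\int_0^\sigma n^{-2}(\mathbf 1^Tg_k)^2\,dT_k$$

has $Q$-expectation bounded uniformly in $\delta$. By Girsanov's theorem, $\log(n_\sigma/n_0)$ is $V/2$ plus a $Q$-martingale with quadratic variation $V$. Hence $\mathbb E_Q|\log(n_\sigma/n_0)|=O(1)$.

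**Part 3. Only exit (i) survives.** We bound the other exits as $\delta\to0$.

- Since $n_0\asymp\delta$, Markov's inequality gives $Q(\text{ii})=O(1/\log(1/\delta))$.
- On (iii), $\eta n_\sigma\le\sum_iy_i^-(\sigma)$. The negative parts are $P$-submartingales with terminal expectation $O(\delta^2)$. So $Q(\text{iii})=O(\delta)$.
- On (iv) with $n_\sigma>0$, we have $0<n_U\le\eta<1$, so at least two individuals differ. So $Q(\text{iv})=O(\delta)$.

Therefore $Q(\text{i})\to1$. In particular $\Theta$ is nonempty, and $\theta_0=\mathbb E_Q\theta_\sigma$ lies within $\epsilon+o(1)$ of $\mathrm{conv}\,\Theta$. Let $\delta\to0$ and then $\epsilon\to0$. $\square$

### A.5 Proof of the classification of mutation matrices

Sufficiency is Thm. 5.1. Every two-state rate matrix is parent-independent, so assume $B\ge3$.

#### A.5.1 The one-hot embedding

Here $M^k_{ij}=(K_\tau^{-1})_{ik}(K_\tau)_{kj}$, and $(K_\tau)_{kj}>0$. Each entry of $e^{-\tau\mathcal L}$ is analytic in $\tau$ and not identically zero, so all entries are nonzero for small $\tau>0$.

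If $\mathcal L_{ij}=0$ for some $i\ne j$, then (3) forces every $a_k=0$. No letter could then mutate to $j$, contradicting irreducibility. So all rates are positive.

For small $\tau$, the matrix $K_\tau^{-1}$ therefore has positive diagonal and negative off-diagonal entries. Each column $k\ne j$ takes both signs outside row $j$, so $a_k=0$. It follows that $((e^{-\tau\mathcal L})_{ij})_{i\ne j}$ is parallel to $(\mathcal L_{ij})_{i\ne j}$ for all small $\tau$.

The coefficient of $\tau^2$ now gives $\mathcal L^2=\mathcal L\Gamma+\Gamma'$ with $\Gamma,\Gamma'$ diagonal. Multiplying on the left by $\pi^T$ gives $\Gamma'=0$. Each column of $\mathcal L-\Gamma$ thus lies in $\ker\mathcal L$ and is constant. So $\mathcal L_{ij}$ depends only on $j$ for $i\ne j$, which is parent independence. $\square$

#### A.5.2 Arbitrary embeddings

Write $-\mathcal L=\sum_\lambda\lambda P_\lambda$ with orthogonal projections in $L^2(\pi)$, and set $P_\lambda=0$ off the spectrum. Let $\Lambda$ be the largest eigenvalue and $E$ its eigenspace. We show that $E$ contains every function of $\pi$-mean zero, which gives $\mathcal L=\Lambda(\mathbf 1\pi^T-I)$.

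Adding a constant to $f_k$ does not change (3), so assume $\pi^Tf_k=0$. Call a vector *$j$-pointed* if it is nonzero, has mean zero, and is nonnegative away from $j$. Such a vector is negative at $j$.

**Part 1. Leading terms.** We have

$$M^k(\tau)e_j=\sum_{\lambda,\mu}e^{(\lambda-\mu)\tau}P_\lambda(f_k\circ P_\mu e_j).$$

Let $\Delta_{kj}$ be the largest exponent with a nonzero total coefficient. That coefficient is

$$g_{kj}=\sum_\mu P_{\mu+\Delta_{kj}}(f_k\circ P_\mu e_j).\tag{5}$$

Since $P_\lambda M^ke_j=e^{\lambda\tau}(\pi_jP_\lambda f_k+o(1))$, we have $\Delta_{kj}>0$, and so $g_{kj}$ has mean zero. Also $\Delta_{kj}\le\Lambda$. Equality holds exactly when $P_\Lambda f_k\ne0$, and then $g_{kj}=\pi_jP_\Lambda f_k\in E$.

Choose a solution of (3) for each $\tau$ and $j$. Call $k$ *active at $j$* if $a_k\ne0$ for arbitrarily large $\tau$. For such $k$, the sign condition passes to the limit, so one of $\pm g_{kj}$ is $j$-pointed.

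**Part 2. Pointed vectors in $E$.** For large $\tau$, (3) reads

$$\mathcal Le_j=\sum_{k\text{ active}}a_kM^ke_j+c\,e_j\tag{6}$$

for a scalar $c$. Multiplying by $K_\tau$ gives $\partial_\tau\log v_j=\sum_ka_kf_k+c\mathbf 1$. So for large $\tau$, the vector $\partial_\tau\log v_j$ lies in the span of $\mathbf 1$ and the active $f_k$. By analyticity this holds for all $\tau>0$.

Because all rates are positive, $\tau\,\partial_\tau\log v_j\to\mathbf 1-e_j$ as $\tau\to0$. Hence $e_j$ lies in that span too.

Let $\mathcal S=\{j:P_\Lambda e_j\ne0\}$. This set is nonempty, and every vector in $E$ is supported on it. For $j\in\mathcal S$, some active $f_k$ must have $P_\Lambda f_k\ne0$. By Part 1, $E$ contains a $j$-pointed vector $\gamma_j$.

**Part 3. Closed classes.** The matrix with entries $\pi_i\gamma_j(i)$, in row $j$ and column $i$, is a rate matrix on $\mathcal S$ without absorbing states. Let $I$ be any of its closed communicating classes, so $|I|\ge2$. An irreducible rate matrix on $I$ has rank $|I|-1$. Thus $E$ contains all mean-zero functions supported on $I$.

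The orthogonal complement of these functions is the algebra $\mathcal A$ of functions constant on $I$. It is invariant under every $P_\lambda$ and contains the range of $P_\mu$ for $\mu<\Lambda$.

Take $j\in I$, and suppose some active $k$ has $\Delta_{kj}<\Lambda$. Then $f_k\in\mathcal A$. Only $\mu<\Lambda$ contributes to (5), so $g_{kj}\in\mathcal A$. This is impossible, since a $j$-pointed vector is not constant on $I$. Every active $k$ therefore has $\Delta_{kj}=\Lambda$ and $g_{kj}\in E$.

By (3), $0\le a_kM^k_{ij}\le\mathcal L_{ij}$ for $i\ne j$. Since $g_{kj}$ has a nonzero entry away from $j$, the numbers $a_ke^{\Lambda\tau}$ stay bounded. Pass to a subsequential limit in (6) as $\tau\to\infty$. The sum tends to an element of $E$, and taking $\pi$-means shows $c\to0$. Hence $\mathcal Le_j\in E$.

**Part 4. Conclusion.** The vector $\mathcal Le_j$ is $j$-pointed and positive at every other letter, so $\mathcal S$ is the whole alphabet. Replace $\gamma_j$ by $\mathcal Le_j$ for every $j$ in a closed class. Every letter reaches such a $j$, and $j$ now reaches every letter. The new rate matrix is irreducible, so $\dim E=B-1$. $\square$

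### A.6 Proof of the lower bound on clocks

Centre each $f_k$ under $\pi$. For parent-independent mutation, $K_\tau^{-1}=(I-(1-\alpha)\mathbf 1\pi^T)/\alpha$ with $\alpha=e^{-\tau}$. Hence

$$M^k_{ij}=\frac{(1-\alpha)\pi_j}{\alpha}\big(f_k(i)-\alpha f_k(j)\big),\qquad i\ne j.$$

Fix $\alpha$ so small that this has the sign of $f_k(i)$ whenever $f_k(i)\ne0$. Choose a solution of (3) for each $j$, and say that $j$ *uses* $k$ if $a_k\ne0$.

If $j$ uses $k$, then $j$ is the only letter at which $a_kf_k$ is negative. So each coordinate is used by at most two letters. By (3), $\sum_ka_kf_k$ is nonzero and constant away from $j$. If $j$ uses a single coordinate, that coordinate is therefore constant away from $j$, and no other letter uses it because $B\ge3$.

Give each coordinate unit mass and split it equally among its users. Every letter receives mass at least one, so $r\ge B$.

The same sums show that $\mathbf 1$ and the $f_k$ span $\mathbb R^B$. Suppose all clocks were equal. Under $P_x$, the vector $(\log(\phi_b/\phi_B))_{b<B}$ would then be a time change of a nondegenerate Brownian motion with constant drift in dimension $B-1\ge2$. With positive probability it would have to hit the nonzero point corresponding to a population of identical letters. Such a Brownian motion does not hit points. $\square$

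### A.7 Proof of the simplicial classification

We use the following formula (Tavaré, 1984; Chandra et al., proof of Prop. C.1). The evidence of simplicial diffusion is $\phi_b\propto G_b(z_b)$, where

$$G_b(y)=\mathbb E\Big[\frac{(\psi)_{(m)}}{(\psi\pi_b)_{(m)}}y^m\Big].$$

Here $(\cdot)_{(m)}$ is the rising factorial. The variable $m$ is the state at time $\tau$ of a pure death process started from infinity, with rates $\lambda_k=k(k+\psi-1)/2$.

**Part 1. Regularity.** The event $m\ge n$ says that a sum of independent exponentials with rates $\lambda_n,\lambda_{n+1},\dots$ exceeds $\tau$. For $n\ge2$, a Chernoff bound with parameter $\lambda_n/2$ gives

$$P(m\ge n)\le\exp\big(-\lambda_n\tau/2+2\lambda_n/(n-1)\big).$$

The ratio of rising factorials is at most $\pi_b^{-m}$. So $G_b$ is an entire function of order zero with positive coefficients. The forward equations of the death process and the same tail bound show that it is jointly smooth in $y$ and $\tau>0$. It is bounded away from zero on $[0,1]$, locally uniformly in $\tau$. It tends to $1$ uniformly on $[0,1]$ as $\tau\to\infty$.

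**Part 2. Two letters.** Run time backwards from $t=1$, reparameterized to $[0,\infty)$, with the filtration generated by the path. By the Markov property, $p=\phi_1(z_t,t)$ is the posterior probability of letter 1. It is a continuous martingale in $(0,1)$ that starts at $1/2$. Define

$$N=\int\frac{dp}{p(1-p)},\qquad T=\langle N\rangle,\qquad Y=N+\int p\,dT.$$

Itô's formula gives $\log\frac p{1-p}=Y-T/2$, which is (C2) for $f=(1,0)$. Girsanov's theorem with densities $2p$ and $2(1-p)$ gives (C1).

**Part 3. The covariance cone.** Now let $B\ge3$ and suppose a realization exists. Fix $\tau=\tau_t$, and choose $t'$ with $\tau_{t'}=\tau-\delta$. Let $\Pi$ be the derivative of $\phi\mapsto(\log(\phi_b/\phi_B))_{b<B}$ at $\phi(U_t)$, and set $\xi=\Pi(\phi(U_{t'})-\phi(U_t))$. For Lipschitz $\chi\ge0$, we compute $\mathbb E[\chi(z_t)\xi\xi^T]$ in two ways.

The Wright-Fisher equation has bounded coefficients, so $\mathbb E\|z_t-z_{t'}\|^4=O(\delta^2)$. Taylor expansion then gives

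$$\delta^{-1}\mathbb E[\chi(z_t)\xi\xi^T]\to\mathbb E[\chi(z_t)\Sigma(z_t)],\qquad\Sigma(z)=J(z)\big(\mathrm{diag}(z)-zz^T\big)J(z)^T,$$

where $J$ is the Jacobian of $z\mapsto(\log(G_b(z_b)/G_B(z_B)))_{b<B}$.

On the clock side, $\phi(U_{t'})$ lies in a fixed compact convex subset of the open simplex. The martingale $\phi$ therefore stays in that set on $[U_t,U_{t'}]$, and there the vector fields in (1) are bounded away from zero. We also have $\mathbb E\|\phi(U_{t'})-\phi(U_t)\|^4=O(\delta^2)$.

By the Doob and Burkholder-Davis-Gundy inequalities, the largest displacement of $\phi$ on this interval is $O(\delta^{1/2})$ in $L^2$, and each clock increment $\Delta T_k$ is $O(\delta)$ in $L^2$. Freezing the vector fields at $U_t$ gives

$$\mathbb E[\chi(z_t)\xi\xi^T]=\sum_k\mathbb E[\chi(z_t)\Delta T_k]\,\hat f_k\hat f_k^T+O(\delta^{3/2}),\qquad\hat f_k=(f_k(b)-f_k(B))_{b<B}.$$

The cone generated by the finitely many $\hat f_k\hat f_k^T$ is closed, so it contains $\mathbb E[\chi(z_t)\Sigma(z_t)]$. The law of $z_t$ has full support and $\Sigma$ is continuous. Concentrating $\chi$ shows that the cone contains $\Sigma(z)$ for every $z$ in the closed simplex.

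**Part 4. An edge.** At $z=(y,1-y,0,\dots,0)$ with $0<y<1$, the matrix $\Sigma(z)$ has rank one. Its range is spanned by

$$\Big(\frac{G_1'(y)}{G_1(y)},\ -\frac{G_2'(1-y)}{G_2(1-y)},\ 0,\dots,0\Big),$$

so this vector is parallel to some $\hat f_k$. The ratio of its two nonzero entries is continuous in $y$ and takes finitely many values, so it is constant. Thus for some $\kappa>0$,

$$\frac{G_1'(y)}{G_1(y)}=\kappa\,\frac{G_2'(1-y)}{G_2(1-y)}.$$

This identity extends to the complex plane as an identity of meromorphic functions. By Hadamard's factorization theorem, a nonconstant entire function of order zero has a zero. At a zero of $G_1$, the left side has positive residue. The right side has nonpositive residue at every point, a contradiction. $\square$

### A.8 Lemmas

We need one lemma, which interleaves independent experiments. The construction follows Mandelbaum (1987) and Bayraktar et al. (2022).

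**Lemma A.2.** *Let $(Y^i,T^i)$, $i\le n$, be clocked Gaussian diffusions for the same token and embedding, with $\sum_kT^i_k(s)\le s$ and with filtrations independent given $x_0$. Let $A_i$ be continuous, nondecreasing and adapted to the $i$th filtration, with $A_i(0)=0$. Suppose each $A_i$ is almost surely not flat at any given level.*

*Then almost surely no two $A_i$ are flat at the same level, and there is a unique $\sigma(u)\in[0,\infty)^n$ with*

$$\sum_i\sigma_i(u)=u,\qquad A_1(\sigma_1(u))=\dots=A_n(\sigma_n(u)).$$

*It is continuous and nondecreasing in $u$. The sums $Y=\sum_iY^i(\sigma_i)$ and $T=\sum_iT^i(\sigma_i)$ form a clocked Gaussian diffusion whose filtration contains experiment $i$ up to time $\sigma_i(u)$.*

*Proof.* Each $A_i$ has countably many flat levels, so independence gives the first claim.

Call a point $s$ *balanced* if all $A_i(s_i)$ agree. Minimize $\sum_i\int_0^{s_i}A_i$ over $s\ge0$ with $\sum_is_i=u$. The first-order conditions and $A_i(0)=0$ show that a minimizer is balanced.

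If two balanced points satisfied $s_i<s_i'$ and $s_l>s_l'$, then $A_i$ and $A_l$ would be flat at the same level. Balanced points are therefore totally ordered. This gives uniqueness, monotonicity and continuity.

Let $\mathcal F_s=\bigvee_i\mathcal G^i_{s_i}$. The event $\{\sigma(u)\le s\}$ says that the box $[0,s]$ contains a balanced point with sum $u$, so it belongs to $\mathcal F_s$. Thus $\sigma(u)$ is a bounded stopping point. Set $\mathcal G_u=\mathcal F_{\sigma(u)}$.

For a continuous $(\mathcal F_s)$-martingale $Z$ and bounded stopping points $\sigma\le\sigma'$, optional sampling gives $\mathbb E[Z_{\sigma'}\mid\mathcal F_\sigma]=Z_\sigma$ (Kurtz, 1980). Under $P_x$, apply this to $Z^i_k=Y^i_k-f_k(x)T^i_k$ and to

$$Z^i_k(s_i)Z^{i'}_l(s_{i'})-\mathbb 1_{i=i',\,k=l}\,T^i_k(s_i).$$

These are martingales by independence and the bound on the clocks, and they give (C1). Apply it also to the likelihood ratio $dP_y/dP_x$ on $\mathcal F_s$, which is the product of the $n$ individual ratios. This gives (C2). $\square$
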